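# The Least Bias at Which the Rooney Rule Pays Off in All Large Applicant Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rooney Rule reserves one of $k$ finalist slots for a minority candidate. Kleinberg and Raghavan showed that it can raise the expected quality of the finalists when a committee divides the potentials of minority candidates by a bias factor $\beta$. With power law potentials this is possible however small the ratio $\alpha$ of minority to majority applicants. We ask how far a different distribution can lower the bias that is required. We fix $k$, allow any nonnegative finite-mean distribution shared by the two groups, and keep their criterion that the gain be positive for all sufficiently large applicant pools.

For $k=2$, arbitrarily small biases can suffice if and only if $\alpha\ge 1/e$. Below this value power laws are never optimal, yet no distribution lowers the bias needed by the best power law by more than a factor of $e$. As $\alpha\to0$, the infimum of the required bias over all distributions is
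$$\alpha\, e^{1+1/\alpha}\left(1-\frac{\pi^2/2+o(1)}{\ln(1/\alpha)}\right).$$
We prove the corresponding statements for every fixed $k\geq 2$. The upper bound uses distributions of St. Petersburg type, and the matching lower bound is a Tauberian argument.

## 1 Introduction

A committee that undervalues one group of applicants will sometimes pass over a strong member of that group. A rule requiring at least one finalist from the group can correct this mistake. It can also overturn a decision that was right. Kleinberg and Raghavan [8] gave a model in which the two effects can be compared. For power law potentials they found an explicit function $\phi_k$ that determines which effect is larger.

One consequence of their analysis is that no minority is too small for the Rule to pay off. For each relative group size, some power law and some level of bias make the expected gain positive. The bias can be very large, however, and power laws form only a one-parameter family. One might hope that another distribution gives the same conclusion with a moderate bias. This paper determines how much the choice of distribution can contribute.

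**Earlier work.** Besides power laws, [8] treats continuous densities on a bounded interval, for two finalists and groups of equal size. Celis, Mehrotra and Vishnoi [2] extend the model to rankings. They show that proportional constraints recover nearly all utility for uniform potentials as the number of positions grows. Other work considers intersecting groups [11], group-dependent noise [5], and learning over repeated decisions [1, 9]. Farajollahzadeh et al. [6] find limitations of the Rule in a different, two-stage model of hiring. We know of no earlier lower bound on the required bias that holds for all distributions, and of no earlier distribution that improves on the power laws of [8].

### 1.1 Selection with Bias under an Arbitrary Distribution

We use the model of [8]. Fix $k\ge2$ and $0<\alpha\le1$. There are $n$ majority applicants, called $Y$-candidates, and $m=\lceil\alpha n\rceil$ minority applicants, called $X$-candidates. Their *potentials* are independent copies of a random variable $Z$. Throughout, $Z$ is nonnegative, is not identically zero, and has finite mean. It is a *power law* if $\Pr[Z\ge t]=t^{-(1+\delta)}$ for $t\geq1$, where $\delta>0$.

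**The effect of the Rule.** The committee divides each $X$-candidate's potential by $\beta>1$ and takes the top $k$ applicants. Utility is the sum of the finalists' true potentials. Let $X_n$ be the largest $X$-potential and $Y_n$ the $k$th largest $Y$-potential. When no $X$-candidate is chosen, the Rule replaces $Y_n$ by $X_n$. The expected change in utility is
$$\Delta_n=\mathbb E\big[(X_n-Y_n)\mathbf 1\{X_n<\beta Y_n\}\big].$$
For $\beta=\infty$ we omit the indicator. Note that $\Delta_n$ is nondecreasing in $\beta$.

**The criterion.** The Rule *helps $Z$ at bias $\beta$* if $\Delta_n>0$ for all sufficiently large $n$. This is the form of the main theorems of [8].

Some such requirement is needed if the question is to have content. Let $Z$ equal $b\in(1,\beta)$ with probability $p$, and $1$ otherwise. Then $\Delta_n=(b-1)(mp+O(p^2))$ as $p\to0$. So for any $\alpha$ and $\beta$, a distribution can be tailored to make the gain positive at finitely many prescribed pool sizes.

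### 1.2 Main Questions and Results

Define
$$\beta^{\rm all}(\alpha)=\inf\{\beta>1:\text{ the Rule helps some } Z\text{ at bias }\beta\},$$
and define $\beta^{\rm pow}(\alpha)$ in the same way with $Z$ restricted to power laws. The second quantity is the best that the power law theorems of [8] provide. The first is the best that any distribution could provide. We start with two finalists.

**Theorem 1.1.** *Let $k=2$. If $\alpha\ge1/e$, then $\beta^{\rm all}(\alpha)=\beta^{\rm pow}(\alpha)=1$. If $\alpha<1/e$, then*
$$1<\beta^{\rm all}(\alpha)<\beta^{\rm pow}(\alpha)\le e\,\beta^{\rm all}(\alpha)<\infty .$$
*As $\alpha\to0$,*
$$\beta^{\rm all}(\alpha)=\alpha e^{1+1/\alpha}\left(1-\frac{\pi^2/2+o(1)}{\ln(1/\alpha)}\right),\qquad 
\beta^{\rm pow}(\alpha)=\alpha e^{1+1/\alpha}\Big(1+O\big(\alpha\ln^2(1/\alpha)\big)\Big).$$

The required bias is already large at ordinary group sizes. With one minority applicant for every ten majority applicants, no distribution is helped unless $\beta>800$ (Section 2.3).

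For general $k$, let $H=\sum_{j=1}^{k-1}1/j$, and put
$$\alpha_k=e^{-H},\qquad L_k=\frac1{(k-1)\alpha}+\ln\alpha+H .$$

**Theorem 1.2.** *For every fixed $k\ge2$, Theorem 1.1 holds with the critical value $1/e$ replaced by $\alpha_k$, and with $\alpha e^{1+1/\alpha}$ replaced by $e^{L_k}$.*

A large bias is not enough by itself. The tail must also be heavy.

**Theorem 1.3.** *Let $\delta>0$. If $\mathbb E[Z^{1+\delta}]<\infty$ and the Rule helps $Z$ at some bias, finite or infinite, then*
$$\alpha\ge\prod_{j=1}^{k-1}\left(1-\frac1{j(1+\delta)}\right)^{1+\delta}.$$
*The right-hand side cannot be increased.*

For $k=2$ this is the threshold $(\delta/(1+\delta))^{1+\delta}$ that [8] obtains for a power law under infinite bias. Here it follows from a moment condition alone. With two finalists and finite variance, for example, no amount of bias suffices when $\alpha<1/4$.

**Other forms of bias.** The lower bounds also hold if each minority potential $x$ is perceived as an arbitrary value in $[x/\beta,x]$, with arbitrary tie-breaking. In that setting $X_n\le\beta Y_n$ when the Rule binds, and $X_n\ge Y_n$ when it does not. The change in utility is therefore at most $(X_n-Y_n)\mathbf 1\{X_n\le\beta Y_n\}$. This is at most the change under any multiplicative bias larger than $\beta$.

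**Bounded distributions.** For $k=2$ and $\alpha=1$, [8] shows that the Rule helps every continuous density on $[0,1]$ whose support reaches $1$. Section 3 shows that this statement fails for every $\alpha<1$.

**Techniques.** The order statistics of a general $Z$ need not have a limit law. We instead pass to a limit along scales at which the tail is locally heaviest. These scales are *Pólya peaks*, a classical tool for convolution inequalities; see Drasin and Shea [3, 4].

For the term $\pi^2/2$ we use the band-limited minorant with which Graham and Vaaler [7] proved a sharp finite form of the Wiener–Ikehara theorem. Geometric staircases are extremal in that theorem too. The additional work here is to handle the nonlinear event $X_n<\beta Y_n$, and to extract information about frequencies from the sign of $\Delta_n$ alone.

### 1.3 An Illustrative Case: The Heaviest Tails

This subsection and the next give intuition only. Let $k=2$, and consider a power law with $\delta$ very close to $0$. The displaced $Y$-candidate is worth about $n$. The best $X$-candidate has density about $\alpha n/x^2$ for $x\gg\alpha n$. Each interval $[x,ex]$ in this range thus contributes about $\alpha n$ to that candidate's expected potential.

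The Rule earns nothing from values much above $\beta n$, since the committee selects such candidates anyway. It therefore gains about $\alpha n\ln(\beta/\alpha)$ and loses about $n$. The two balance when $\ln\beta\approx1/\alpha$.

### 1.4 A Rounding Effect

Now round all potentials down to powers of $e^h$, and let $\beta$ be slightly larger than $e^{Jh}$ for an integer $J$. The committee then overlooks every $X$-candidate who is up to $J$ levels above the last finalist. Measured before rounding, the cutoff is on average $J+\frac12$ levels. Rounding has increased the effective bias by a factor of $e^{h/2}$.

The cost is that the value of the displaced candidate now oscillates with $\ln n$. The relative amplitude is a value of the Gamma function at imaginary part $2\pi/h$, which is roughly $e^{-\pi^2/h}$. It must stay below the gain, which is roughly $\alpha h$. This permits $h\approx\pi^2/\ln(1/\alpha)$, and half of that step is the correction in Theorem 1.1. Our lower bound shows that no other distribution does better to this order.

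## 2 Biased Selection with Arbitrary Distributions

Theorems 1.1 and 1.2 follow from Theorems 2.4, 2.5 and 2.6 below. Theorem 1.3 follows from Theorem 2.2.

### 2.1 Preliminaries

Let $Q:(0,\infty)\to[0,\infty)$ be a nonincreasing function that maps a standard exponential variable to a copy of $Z$. Let $A,E_0,\dots,E_{k-1}$ be independent standard exponentials, and let $B=\sum_iE_i$. The standard representation of exponential order statistics gives
$$(X_n,Y_n)\overset d=\big(Q(A_n/n),\,Q(B_n/n)\big),\qquad A_n=\frac nmA,\quad B_n=\sum_{i=0}^{k-1}\frac{n}{n-i}E_i. \tag{1}$$
The pair $(A_n,B_n)$ has density
$$p_n(x,y)=\frac mn e^{-mx/n}\binom{n-1}{k-1}(1-e^{-y/n})^{k-1}e^{-(n-k+1)y/n}. \tag{2}$$
This converges locally uniformly to the density $p$ of $(A/\alpha,B)$. For $n\ge 2k$ it is at most $y^{k-1}e^{-\alpha x-y/2}$.

**Definition 1.** The *tail index* $\rho(Z)\in[0,1]$ is given by $1/\rho(Z)=\sup\{r:\mathbb E[Z^r]<\infty\}$. Since $Q$ is monotone, this is equivalent to
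$$\rho(Z)=\limsup_{s\to\infty}s^{-1}\ln Q(e^{-s}).$$

A power law has tail index $1/(1+\delta)$. For $0<\rho\le1$, set $X_*=(\alpha/A)^\rho$ and $Y_*=B^{-\rho}$. Weighting by $Y_*$ turns $B$ into a Gamma variable of shape $k-\rho$, so
$$T(r):=\frac{\mathbb E[Y_*\mathbf 1\{X_*>rY_*\}]}{\mathbb E[Y_*]}=1-(1+\alpha r^{-1/\rho})^{-(k-\rho)} .$$
We will compare the two functions
$$\Psi(\rho,\beta):=\frac{\mathbb E[\min(X_*,\beta Y_*)-Y_*]}{\mathbb E[Y_*]}=\int_0^\beta T(r)\,dr-1,$$
$$\Phi(\rho,\beta):=\frac{\mathbb E[(X_*-Y_*)\mathbf 1\{X_*<\beta Y_*\}]}{\mathbb E[Y_*]}=\Psi(\rho,\beta)-(\beta-1)T(\beta).$$
Both are continuous on $(0,1]\times[1,\infty)$. Also $\partial_\beta\Phi=-(\beta-1)T'(\beta)>0$ for $\beta>1$.

For the power law of index $\rho<1$, dominated convergence in (2) gives $n^{-\rho}\Delta_n\to\mathbb E[Y_*]\,\Phi(\rho,\beta)$. Thus $\Phi>0$ is the condition $\phi_k>1$ of [8]. Using continuity at $\rho=1$, we obtain the following.

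**Fact 2.1.** *If $\Phi(\rho,\beta)>0$ for some $\rho\in(0,1]$, then the Rule helps some power law at bias $\beta$. If it helps the power law of index $\rho$ at bias $\beta$, then $\Phi(\rho,\beta)\ge0$.*

Finally, define
$$a_k(\rho)=\prod_{j=1}^{k-1}(1-\rho/j)^{1/\rho},\qquad a_k(0)=\alpha_k .$$
The series for the logarithm shows that $a_k$ decreases continuously and strictly from $\alpha_k$ to $0$ on $[0,1]$. It also gives $\ln a_k(\rho)\le-H-\rho/2$. For $0<\rho<1$,
$$\mathbb E[X_*]=\Gamma(1-\rho)\,\alpha^\rho,\qquad \mathbb E[Y_*]=\Gamma(1-\rho)\,a_k(\rho)^\rho. \tag{3}$$

### 2.2 The Case of Unlimited Bias

**Theorem 2.2.** *If the Rule helps $Z$ at some $\beta\in(1,\infty]$, then $\alpha\ge a_k(\rho(Z))$.*

*Proof.* We may assume $\alpha<1$. Fix $\alpha'\in(\alpha,1)$. For large real $\lambda$, let $n=\lceil\lambda\rceil+k$. Then $m\le\alpha'\lambda$ and $B_n/n\le B/\lambda$, so (1) gives
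$$\Delta_n\le\mathbb E[X_n-Y_n]\le D(\lambda):=\mathbb E\Big[Q\Big(\frac A{\alpha'\lambda}\Big)-Q\Big(\frac B\lambda\Big)\Big]=\int_0^\infty\kappa(\lambda t(z))\,dz. \tag{4}$$
Here $t(z)=-\ln\Pr[Z\le z]\in[0,\infty]$, and
$$\kappa(x)=\Pr[A/\alpha'<x]-\Pr[B<x],\qquad \kappa(0)=\kappa(\infty)=0.$$
We have
$$e^x\kappa(x)=\sum_{j=1}^{k-1}\big(1-(1-\alpha')^j\big)\frac{x^j}{j!}-\sum_{j\ge k}(1-\alpha')^j\frac{x^j}{j!}.$$
Hence $x^{1-k}e^x\kappa(x)$ is strictly decreasing, and $\kappa$ changes sign exactly once, from positive to negative.

Suppose that $\alpha<a_k(\rho(Z))$. Choose $\gamma\in(\rho(Z),1)$ and $\alpha'$ with $\alpha<\alpha'<a_k(\gamma)$. By (3),
$$\int_0^\infty\kappa(x)x^{-1-\gamma}dx=\frac{\Gamma(1-\gamma)}\gamma\big(\alpha'^\gamma-a_k(\gamma)^\gamma\big)<0 .$$
Because of the single sign change, the integral over $(x_0,\infty)$ is negative for every $x_0\geq 0$. Therefore $\int_N^\infty\kappa(\lambda t)\lambda^{-1-\gamma}d\lambda\le0$ for all $N\ge1$ and $t\in[0,\infty]$.

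With $|\kappa|$ in place of $\kappa$, this last integral is $O(\min(1,t^\gamma))$. Also $t(z)=O(z^{-r})$ as $z\to\infty$ for some $r>1/\gamma$. Fubini's theorem thus applies, and
$$\int_N^\infty D(\lambda)\lambda^{-1-\gamma}d\lambda\le0\qquad\text{for every }N\ge1 .$$
If the Rule helped $Z$, then (4) would make $D(\lambda)$ positive for all large $\lambda$, a contradiction. ∎

If $\mathbb E[Z^{1+\delta}]<\infty$, then $\rho(Z)\le1/(1+\delta)$, which gives the inequality in Theorem 1.3. Conversely, suppose $\alpha>a_k(1/(1+\delta))$, and choose $0<\rho<1/(1+\delta)$ with $\alpha>a_k(\rho)$. The power law of index $\rho$ has a finite $(1+\delta)$th moment, and (3) gives $\Phi(\rho,\beta)>0$ for large $\beta$. This proves Theorem 1.3.

### 2.3 The General Case

For finite $\beta$, the effect of the Rule is not linear in $Q$. It can still be bounded in terms of the power law with the same tail index.

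**Theorem 2.3.** *If $\rho=\rho(Z)>0$ and $\beta<\infty$, then*
$$\liminf_{n\to\infty}\frac{\Delta_n}{\mathbb E[Y_n]}\le\Psi(\rho,\beta).$$

So when $\Psi<0$, there are infinitely many $n$ at which the Rule loses a constant fraction of the expected value of the slot. For $\alpha\le\alpha_k$, we show that the gap between $\Psi$ and $\Phi$ is covered by multiplying the bias by $e$. This leads to the next theorem. Both are proved in Appendix A.

**Theorem 2.4.** *If $\alpha\ge\alpha_k$, then $\beta^{\rm all}=\beta^{\rm pow}=1$. If $\alpha<\alpha_k$, then $1<\beta^{\rm all}\le\beta^{\rm pow}\le e\,\beta^{\rm all}<\infty$.*

**An explicit instance.** Let $k=2$ and $\alpha=0.1$. Suppose that the Rule helps $Z$ at some $\beta\le800$, and write $\theta=1-\rho(Z)$. Since $a_2(0.86)>0.1$, Theorem 2.2 gives $\theta<0.14$.

We have $T(r)\le\min(1,(r/r_0)^{-1/\rho})$, where $r_0=(0.1(1+\theta))^\rho$ lies between $0.1$ and $0.1(10e)^\theta$. Since $\ln8000<9$ and $1/\rho-1\ge\theta$,
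$$\Psi(\rho,\beta)+1<0.1\,(10e)^\theta\Big(1+\int_0^9e^{-\theta x}dx\Big).$$
The right side is convex in $\theta$. It equals $1$ at $\theta=0$ and is below $0.98$ at $\theta=0.14$. Hence $\Psi<0$, contradicting Theorem 2.3.

### 2.4 Improving on Power Laws

For $0<\rho\le 1$ and $h>0$, the *lattice distribution* with these parameters is given by
$$Q(t)=\exp\big(\rho h\lfloor\ln(1/t)/h\rfloor\big). \tag{5}$$
As in the St. Petersburg game, its values form a geometric progression. Since $Q(t)\le t^{-\rho}$, it has finite mean when $\rho<1$. We use $\rho=1$ only as a limiting case. Appendix B makes the half-step gain of Section 1.4 precise and deduces the following.

**Theorem 2.5.** *For every $\alpha<\alpha_k$, the Rule helps some finite-mean lattice distribution at a bias strictly below $\beta^{\rm pow}(\alpha)$.*

For small minorities we can determine the size of the best possible improvement.

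**Theorem 2.6.** *Fix $k\geq 2$ and let $\ell=\ln(1/\alpha)$. As $\alpha\to0$,*
$$\ln\beta^{\rm pow}(\alpha)=L_k+O(\alpha\ell^2),\qquad \ln\beta^{\rm all}(\alpha)=L_k-\frac{\pi^2/2+o(1)}{\ell}.$$

The proof is in Appendix C. The lower bound has three steps.

1. If the Rule helps at a bias near $e^{L_k}$, then the value of the displaced candidate, divided by $n$, varies very little with $\ln n$ on average.
2. The tail can then oscillate appreciably only at frequencies above roughly $2\ell/\pi$. Since $Q$ is monotone, it can fall below its local average by a fraction of only about $\pi^2/(2\ell)$.
3. This fraction limits what can be gained at the cutoff $X_n=\beta Y_n$.

## 3 Biased Selection with Bounded Potentials

For bounded distributions, $\alpha_k$ separates the group sizes at which some distribution is helped from those at which none is. A guarantee for all continuous densities is impossible unless the groups have equal size.

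**Theorem 3.1.** *Fix $k\ge2$ and $\beta\in(1,\infty]$.*

1. *If $\alpha<\alpha_k$, the Rule helps no bounded distribution.*
2. *If $\alpha>\alpha_k$, it helps the density $r(1-z)^{r-1}$ on $[0,1]$ for all sufficiently large $r$.*
3. *If $\alpha<1$, there is a continuous density on $[0,1]$, with support reaching $1$, for which $\Delta_n<0$ for infinitely many $n$.*

The proof is in Appendix D.

## 4 Conclusion

Power laws are close to the most favorable setting for the utility argument of Kleinberg and Raghavan. When $\alpha<\alpha_k$, other distributions do strictly better. The improvement in the required bias is at most a factor of $e$, and this factor tends to $1$ as the minority shrinks. For fixed $k$, exponential dependence on $1/\alpha$ cannot be avoided.

These bounds concern the total potential of the finalists in a single decision, under the requirement of a gain in all large pools. They do not address other reasons to adopt the Rule, such as representation or the correction of bias over time [1].

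We have not determined $\beta^{\rm all}(\alpha)$ exactly at any fixed $\alpha<\alpha_k$, and we do not know whether lattice distributions are optimal there. It would also be useful to have bounds that are uniform as $k$ grows with $k\alpha$ fixed.

## A Proofs for Section 2.3

We first replace $Q$ by a limiting function for which the hypothesis holds at every scale.

**Lemma A.1.** *Let $\rho=\rho(Z)>0$, $\beta<\infty$ and $\xi\in\mathbb R$. Suppose $\Delta_n\ge\xi\,\mathbb E[Y_n]$ for all large $n$. Then there is a nonincreasing $q:(0,\infty)\to[0,\infty)$, with $q(1)=1$ and $q(t)\le e\,t^{-\rho}$, such that for every $\lambda>0$,*
$$\mathbb E[(X-Y)\mathbf 1\{X\le\beta Y\}]\ge\xi\,\mathbb E[Y],\qquad\text{where } X=q\Big(\frac A{\alpha\lambda}\Big),\quad Y=q\Big(\frac B\lambda\Big). \tag{6}$$

*Proof.* Choose $s_0$ with $Q(e^{-s_0})>0$, and set $v(s)=\ln Q(e^{-s})-\rho s$ for $s\ge s_0$. Then $v$ is locally bounded and $\limsup v(s)/s=0$.

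Fix $\varepsilon\in(0,\frac12]$. For large $R$, choose $s^*$ that comes within $1$ of the finite supremum of $v(s)-\varepsilon|s-R|$. The triangle inequality gives
$$v(s)\le v(s^*)+1+\varepsilon|s-s^*|\qquad(s\ge s_0).$$
Moreover,
$$v(s^*)+\varepsilon s^*\ge\sup_{s_0\le s\le R}\big(v(s)+\varepsilon s\big)-1 .$$
The right side tends to infinity with $R$, so $s^*$ does too.

We can therefore find $\varepsilon_j\to0$ and $t_j\to0$ such that $q_j(t)=Q(t_jt)/Q(t_j)$ satisfies
$$q_j(t)\le e\,t^{-\rho}\max(t,1/t)^{\varepsilon_j}\qquad(t\le e^{-s_0}/t_j).$$
Since $q_j\le1$ on $[1,\infty)$, we have $q_j(t)\le e(1+t^{-3/2})$ everywhere. By Helly's selection theorem, a subsequence converges pointwise to a function $q$ with the stated bounds.

Fix $\lambda$ and let $n_j=\lceil\lambda/t_j\rceil$. The function $g(x,y)=(x-y)\mathbf 1\{x\le\beta y\}-\xi y$ is homogeneous and upper semicontinuous on $[0,\infty)^2$. It satisfies $|g(x,y)|\le(\beta+|\xi|)y$. For large $j$, the hypothesis gives
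$$\iint g(q_j(x),q_j(y))\,\tilde p_j(x,y)\,dx\,dy\ge0,$$
where $\tilde p_j$ is the density of $(A_{n_j},B_{n_j})/(n_jt_j)$.

By (2), $\tilde p_j$ converges pointwise to the density of $(A/\alpha,B)/\lambda$, and is $O(y^{k-1}e^{-c(x+y)})$ for some $c>0$. Since $k\ge2$, the integrands have a common integrable bound. The reverse Fatou lemma gives (6). ∎

**Averaging over scales.** Given such a $q$, write
$$\theta=1-\rho,\qquad V(s)=q(e^{-s}),\qquad u(s)=e^{-s}V(s).$$
Then $V$ is nondecreasing and $0\le u(s)\le e^{1-\theta s}$. For $\varepsilon>0$ define
$$\langle f\rangle=c_\varepsilon\int_{\mathbb R} f(\sigma)e^{\theta\sigma-\varepsilon|\sigma|}d\sigma,$$
with $c_\varepsilon\in(0,\infty)$ chosen so that $\langle u\rangle=1$. For $f\ge0$, a change of variables gives
$$e^{-\theta t-\varepsilon|t|}\langle f\rangle\le\langle f(\cdot+t)\rangle\le e^{-\theta t+\varepsilon|t|}\langle f\rangle. \tag{7}$$

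*Proof of Theorem 2.3.* Take $\xi$ below the lower limit, and apply Lemma A.1. Let $\mathcal E$ be the event $X_*\le\beta Y_*$, which depends only on $A$ and $B$. Pointwise,
$$(X-Y)\mathbf 1\{X\le\beta Y\}\le\min(X,\beta Y)-Y\le X\mathbf 1_{\mathcal E}+\beta Y\mathbf 1_{\mathcal E^c}-Y.$$
Hence $(1+\xi)\mathbb E[Y]\le\mathbb E[X\mathbf 1_{\mathcal E}+\beta Y\mathbf 1_{\mathcal E^c}]$. This inequality is linear in $q$. Put $\lambda=e^\sigma$, divide by $\lambda$, and apply $\langle\cdot\rangle$ in the variable $\sigma$.

By (7), for each $x>0$ the quantity
$$\langle e^{-\sigma}q(xe^{-\sigma})\rangle=x^{-1}\langle u(\cdot-\ln x)\rangle$$
is within a factor $e^{\varepsilon|\ln x|}$ of $x^{-\rho}$. Now let $\varepsilon\to0$. Dominated convergence applies because $A/\alpha\ge\beta^{-1/\rho}B$ on $\mathcal E$ and $\mathbb E[B^{-3/2}]<\infty$. We obtain
$$(1+\xi)\mathbb E[Y_*]\le\mathbb E[X_*\mathbf 1_{\mathcal E}+\beta Y_*\mathbf 1_{\mathcal E^c}]=\mathbb E[\min(X_*,\beta Y_*)].$$
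That is, $\xi\le\Psi(\rho,\beta)$. ∎

**Lemma A.2.** *If $\alpha\le\alpha_k$, $0<\rho\le1$ and $\beta\ge1$, then $\Phi(\rho,e\beta)>\Psi(\rho,\beta)$.*

*Proof.* We must show that $\int_\beta^{e\beta}T>(e\beta-1)T(e\beta)$. The sequence $(k+1)\alpha_k$ is decreasing, so $(k+1)\alpha\le3/e$.

Let $\nu=k-\rho$ and $g(x)=1-(1+x)^{-\nu}$. Taylor's theorem gives $\nu x(1-\frac{k+1}2x)\le g(x)\le\nu x$ for $x\geq0$. Take $x=\alpha(e\beta)^{-1/\rho}\le\alpha/(e\beta)$. For $1\le y\le e$,
$$T(e\beta/y)=g(y^{1/\rho}x)\ge g(yx)\ge y\Big(1-\frac{k+1}2yx\Big)T(e\beta),$$
where the factor in parentheses is positive because $yx\le\alpha$. Therefore
$$\int_\beta^{e\beta}T=e\beta\int_1^eT(e\beta/y)\frac{dy}{y^2}\ge\Big(e\beta-\frac{(k+1)(e-1)\alpha}2\Big)T(e\beta).$$
The subtracted term is at most $3(e-1)/(2e)<1$. ∎

*Proof of Theorem 2.4.* Suppose $\alpha\ge\alpha_k$, and fix $\beta>1$. For $0<\rho<1$, (3) gives $\int_0^\infty T=(\alpha/a_k(\rho))^\rho\ge1+\rho^2/2$. Since $T(r)\le kr^{-1/\rho}$,
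$$\Phi(\rho,\beta)\ge\frac{\rho^2}2-\frac{k\beta^{1-1/\rho}}{1-\rho}.$$
This is positive for small $\rho$. By Fact 2.1, $\beta^{\rm pow}=\beta^{\rm all}=1$.

Now suppose $\alpha<\alpha_k$, and let $\rho_0\in(0,1)$ solve $a_k(\rho_0)=\alpha$. Since $\Phi(1,\beta)\to\infty$ as $\beta\to\infty$, we have $\beta^{\rm pow}<\infty$.

If the Rule helps $Z$ at a finite bias $\beta$, then $\rho=\rho(Z)\ge\rho_0$ by Theorem 2.2, and $\Psi(\rho,\beta)\ge0$ by Theorem 2.3. Lemma A.2 and Fact 2.1 give $\beta^{\rm pow}\le e\beta$. Also,
$$\beta-1\ge\int_1^\beta T\ge\int_0^1(1-T)\ge\int_0^1(1+r^{-1/\rho_0})^{-k}dr.$$
The last quantity is positive and does not depend on $Z$, so $\beta^{\rm all}>1$. ∎

## B Proofs for Lattice Distributions

For $Q$ as in (5) and an integer $J\ge1$, define
$$G_\rho(\lambda)=\lambda^{-\rho}\,\mathbb E\big[(X-Y)\mathbf 1\{X\le e^{\rho hJ}Y\}\big],\qquad X=Q\Big(\frac A{\alpha\lambda}\Big),\quad Y=Q\Big(\frac B\lambda\Big).$$

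**Lemma B.1.** *Let $\rho\in(0,1]$, and suppose $G_\rho(\lambda)>0$ for all $\lambda>0$. Then the Rule helps some finite-mean lattice distribution at every bias $\beta>e^{\rho hJ}$.*

*Proof.* We have $G_\rho(e^h\lambda)=G_\rho(\lambda)$. The event in the definition does not depend on $\rho$. Writing the expectation against the density of $(A/\alpha,B)/\lambda$, dominated convergence shows that $G_\rho(\lambda)$ is jointly continuous in $(\rho,\lambda)$. So its minimum over $\lambda$ is positive. If $\rho=1$, the minimum remains positive when $\rho$ is lowered slightly. We may thus assume $\rho<1$.

For $\beta>e^{\rho hJ}$ we have $\Delta_n\ge\mathbb E[(X_n-Y_n)\mathbf 1\{X_n\le e^{\rho hJ}Y_n\}]$. Using $Q(t)\le t^{-\rho}$, we get
$$n^{-\rho}\Delta_n\ge G_\rho(n)-e^{\rho hJ}\iint y^{-\rho}\,|p_n-p|\,dx\,dy .$$
The integral tends to $0$ by (2). ∎

**Lemma B.2.** *Fix $\alpha$ and $\rho\in(0,1]$. As $h\to0$ with $Jh$ bounded, uniformly in $\lambda$,*
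$$e^{\rho h/2}G_\rho(\lambda)=\mathbb E[Y_*]\,\Phi\big(\rho,e^{\rho h(J+1/2)}\big)+O(h^2).$$

*Proof.* Let $f(s_1,s_2)$ be the density of $(\ln(\alpha/A),-\ln B)$, and let $g(s_1,s_2)=e^{\rho s_1}-e^{\rho s_2}$. Both $f$ and $\nabla f$ are $O(e^{-|s_1|-2|s_2|})$. Where $s_1-s_2$ is bounded above, $g$ and its first two derivatives are $O(e^{|s_2|})$.

Divide the plane into squares using the grid $h\mathbb Z-\ln\lambda$ in each coordinate. Let $\mathcal U$ be the union of the squares whose indices $(i,j)$ satisfy $i-j\le J$. Then $e^{\rho h/2}G_\rho(\lambda)=\int_{\mathcal U}\tilde gf$, where $\tilde g$ takes on each square the value of $g$ at its center.

Expand $g$ and $f$ about the center of a square. The linear term of $g$ integrates to zero against the constant term of $f$. The remaining error is $O(h^2)$ times the integral of $e^{-|s_1|-|s_2|}$ over the square. Hence $\int_{\mathcal U}\tilde gf=\int_{\mathcal U}gf+O(h^2)$.

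Now replace $\mathcal U$ by the half-plane $s_1-s_2<(J+\frac12)h$. For each $j$, this removes a triangle of area $h^2/8$ from square $(j+J,j)$, and adds a triangle of equal area from the adjacent square $(j+J+1,j)$. The two integrals of $gf$ differ by $O(h^3e^{-|jh-\ln\lambda|})$. These errors sum to $O(h^2)$. The integral over the half-plane is the stated main term. ∎

*Proof of Theorem 2.5.* Let $\beta_0=\beta^{\rm pow}(\alpha)$, which lies in $(1,\infty)$ by Theorem 2.4. Take power laws that are helped at biases tending to $\beta_0$. Their indices lie in $[\rho_0,1)$, with $\rho_0>0$ as in the proof of Theorem 2.4. By Fact 2.1 and compactness, $\Phi(\rho,\beta_0)\ge0$ for some $\rho\in[\rho_0,1]$.

For large $J$, define $h$ by $\rho h(J+\frac14)=\ln\beta_0$. Since $\partial_\beta\Phi(\rho,\beta_0)>0$, we have $\Phi(\rho,\beta_0e^{\rho h/4})\ge ch$ for a constant $c>0$. By Lemma B.2, $G_\rho$ is everywhere positive once $J$ is large. Lemma B.1 now applies, and $e^{\rho hJ}=\beta_0e^{-\rho h/4}<\beta_0$. ∎

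## C Proof of Theorem 2.6

Fix $\eta\in(0,1)$. In this appendix $\alpha$ is sufficiently small, and all constants depend only on $k$ and $\eta$. We write $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$.

### C.1 Logarithmic Coordinates

Let $S_X=\ln(\alpha/A)$ and $S=-\ln B$. The distribution function of $S_X$ is $\psi(t)=\exp(-\alpha e^{-t})$, and its density is $\alpha e^{-t}\psi(t)$. Let
$$K(x)=\frac{\exp((k-1)x-e^x)}{\Gamma(k-1)},\qquad \hat K(\omega)=\frac{\Gamma(k-1-i\omega)}{\Gamma(k-1)} .$$
Thus $K$ is the density of the logarithm of a Gamma variable of shape $k-1$.

Use the notation $V,u$ of Appendix A, and put $\lambda=e^\sigma$ and $\bar u=u*K$. Then $X=V(\sigma+S_X)$ and $Y=V(\sigma+S)$. For any cutoff $t^*$ determined by $\sigma$ and $B$,
$$e^{-\sigma}\mathbb E[X\mathbf 1\{S_X\le t^*\}]=\alpha\,\mathbb E\int_{-\infty}^{t^*}u(\sigma+t)\psi(t)\,dt,\qquad e^{-\sigma}\mathbb E[Y]=\frac{\bar u(\sigma)}{k-1}. \tag{8}$$

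Let $\gamma_0$ be Euler's constant. By the standard expansion of the exponential integral, $\int_{-\infty}^t\psi=\int_{\alpha e^{-t}}^\infty e^{-x}dx/x$ exceeds $t+\ell-\gamma_0$ by an amount in $[0,\alpha e^{-t}]$. Also $\mathbb E[S]=\gamma_0-H$ and $\mathbb E[e^{-S}]=k$. So for every bounded random variable $W\ge0$,
$$0\le\mathbb E\int_{-\infty}^{S+W}\psi(t)\,dt-\Big(\frac1{(k-1)\alpha}+\mathbb E[W]-L_k\Big)\le k\alpha. \tag{9}$$

### C.2 The Upper Bounds

For $q(t)=1/t$ we have $u\equiv1$. Equations (8) and (9), with $W=L_k$, give $\mathbb E[X\mathbf 1\{X<e^{L_k}Y\}]\ge\mathbb E[Y]$. Hence $\Phi(1,e^{L_k})>0$, and $\ln\beta^{\rm pow}\le L_k$.

Next take the lattice (5) with $\rho=1$ and small $h$. Multiplying it by a positive constant does not affect the sign of $G_1$, so we may take
$$u(s)=\frac h{1-e^{-h}}\,e^{-(s\bmod h)} .$$
This function has period $h$ and mean $1$, and its Fourier coefficients have modulus at most $1$. Stirling's formula gives $|\hat K(\omega)|=O((1+|\omega|)^ke^{-\pi|\omega|/2})$. Therefore, uniformly,
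$$\bar u=1+O(h^{-k}e^{-\pi^2/h}).$$

The event $X\le e^{hJ}Y$ is the event $S_X<S+W$, where
$$W=(J+1)h-\big((\sigma+S)\bmod h\big).$$
Both $u(s)-1$ and $(s\bmod h)-h/2$ have periodic antiderivatives of size $O(h^2)$. Both $\psi$ and the density of $S$ have total variation $O(1)$. Integration by parts then shows two things. Replacing $u$ by $1$ in the integral in (8) changes that integral by $O(h^2)$, and $\mathbb E[W]=(J+\frac12)h+O(h^2)$. By (8) and (9),
$$e^{-\sigma}\mathbb E\big[X\mathbf 1\{X\le e^{hJ}Y\}-Y\big]\ge\alpha\Big((J+\tfrac12)h-L_k-O(h^2)\Big)-O(h^{-k}e^{-\pi^2/h}).$$

Since $L_k\to\infty$, we can choose an integer $J$ and a step $h=(1-\eta+o(1))\pi^2/\ell$ with $(J+\frac{1-\eta}2)h=L_k$. The first term on the right is then $\alpha(\eta h/2-O(h^2))$, and the second is at most $\alpha^{1/(1-\eta)+o(1)}$. Thus $G_1$ is everywhere positive. Lemma B.1 gives
$$\ln\beta^{\rm all}\le Jh=L_k-\big((1-\eta)^2+o(1)\big)\frac{\pi^2}{2\ell}. \tag{10}$$

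### C.3 The Lower Bounds

Since $\Delta_n$ is monotone in $\beta$, it suffices to bound $L$ from below when the Rule helps $Z$ at $\beta=e^L$ with $L_k-1\le L\le L_k$.

Let $\rho=\rho(Z)$ and $\theta=1-\rho$. Theorem 2.2 gives $a_k(\rho)\le\alpha$, so $\rho\ge\frac12$ for small $\alpha$. Also $a_k(\rho)^\rho\ge\theta/(k-1)$, so $\theta\le(k-1)\alpha^{1-\theta}$. This gives first $\theta=O(\sqrt\alpha)$, and then $\theta=O(\alpha)$.

Apply Lemma A.1 with $\xi=0$, and use the average $\langle\cdot\rangle$ with $\varepsilon=\alpha^3$. Define $w(t)=\psi(t)\Pr[S+L\ge t]$, and
$$N(\sigma)=\frac{\bar u(\sigma)}{(k-1)\alpha},\qquad P(\sigma)=\int u(\sigma+t)w(t)\,dt+\mathbb E[u(\sigma+S)].$$
Bound $\min(X,\beta Y)$ by $X$ when $S_X\le S+L$, and by $\beta Y$ otherwise. Given $S$, the second case has probability at most $\alpha e^{-S-L}$. Together with (6) and (8), this gives
$$\alpha N(\sigma)=e^{-\sigma}\mathbb E[Y]\le e^{-\sigma}\mathbb E[\min(X,\beta Y)]\le\alpha P(\sigma). \tag{11}$$

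The first step shows that (11) has little slack, and that this forces $\bar u$ to vary slowly.

**Lemma C.1.** *We have $\theta=O(\alpha^2)$, and*
$$\langle P-N\rangle\le L-L_k+1+O(\alpha\ell^2). \tag{12}$$
*Moreover, for all real $t$,*
$$\langle|\bar u(\cdot+t)-\bar u|\rangle=O\big(\alpha(1+|t|)e^{\alpha|t|}\big). \tag{13}$$

*Proof.* By (7), the first term of $P$ has average at most $\int w(t)e^{-\theta t+\varepsilon|t|}dt$. We compare this with $\int w$, which is given by (9) with $W=L$.

For $t<0$ we have $w(t)\le\exp(-e^{|t|-\ell})$. Since $\theta+\varepsilon=O(\alpha)$, this range adds $O(\alpha\ell^2)$.

For $t>0$ we use
$$e^{-\theta t+\varepsilon t}-1\le(e^{\varepsilon t}-1)-(1-e^{-\theta t}).$$
Since $w(t)\le\min(1,e^{k(L-t)})$, the first part adds $O(\varepsilon L^2)=O(\alpha)$. On $[0,L]$, the function $w$ is bounded below by a positive constant, and $\theta L=O(1)$. So the second part subtracts at least $c\,\theta L^2$ for a constant $c>0$.

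By (7), both $\bar u$ and the second term of $P$ have average $1+O(\theta+\varepsilon)$. Altogether,
$$0\le\langle P-N\rangle\le L-L_k+1-c\,\theta L^2+O(\alpha\ell^2+\theta/\alpha).$$
Since $L\le L_k$ and $\theta/\alpha=O(1)$, we get $\theta L^2=O(1)$. This means $\theta=O(\alpha^2)$, and substituting back gives (12).

Let $f_S$ be the density of $S$. The kernel defining $P$ is $w+f_S$, and
$$|(w+f_S)'(t)|\le\psi'(t)+f_S(t-L)+|f_S'(t)| .$$
The right side has integral $O(1)$ against $e^{(\theta+\varepsilon)|t|}$. Hence $\langle|P'|\rangle=O(1)$. We also have $\langle|P-N|\rangle=O(1)$, by (11) and (12). Since $\theta+\varepsilon\le\alpha$, the triangle inequality and (7) give
$$\langle|N(\cdot+t)-N|\rangle=O\big((1+|t|)e^{\alpha|t|}\big).$$
This is (13). ∎

The second step passes from $\bar u$ back to $u$. It uses the following theorem of Graham and Vaaler [7]; see also [10, Chapter III].

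**Fact C.2.** *Let $\Omega>0$ and $h=2\pi/\Omega$. There is an entire function $M$ of exponential type at most $\Omega$, real and integrable on $\mathbb R$, such that*
$$M(x)\le e^{-x}\mathbf 1\{x>0\}\quad(x\in\mathbb R),\qquad \int_{\mathbb R} M=\frac h{e^h-1}.$$

In particular $\int M\ge1-\pi/\Omega$ and $\int|M|\le2$. By the Paley–Wiener theorem, $\hat M$ is supported in $[-\Omega,\Omega]$, so $M$ and $M'$ are bounded on $\mathbb R$.

Choose a constant $C\ge1$ such that $K\ge1/C$ on $[-1,1]$. Then
$$\int_{z-1}^{z+1}u\le C\,\bar u(z)\qquad\text{for all }z. \tag{14}$$
Set $R=\ln(4(C+1))$, which exceeds $1$.

**Lemma C.3.** *There are a number $b\in[\frac12,1]$ and a function $d\ge0$ such that*
$$u(s)\ge b\,\bar u(z)-d(z)\qquad\text{whenever }|s-z|\le R, \tag{15}$$
*and*
$$b\ge1-\frac{\pi^2}{2(1-\eta)\ell}-O(\ell^{-2}),\qquad\langle d\rangle=O(\alpha^\eta\ell^4).$$

*Proof.* Let $\Omega=2(1-\eta)\ell/\pi$, so that $e^{\pi\Omega/2}=\alpha^{-(1-\eta)}$. Take $M$ from Fact C.2, and put
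$$F(x)=M(x)e^{-x^2/\Omega^2},\qquad \varphi=F+F',\qquad b=\int F=\int\varphi .$$
Then $F(x)\le e^{-x}\mathbf 1\{x>0\}$, and
$$1\ge b\ge\int_0^\infty e^{-x-x^2/\Omega^2}dx-\frac\pi\Omega\ge1-\frac2{\Omega^2}-\frac\pi\Omega .$$
This is the required bound on $b$. Since $V$ is nondecreasing and $V(-\infty)=0$,
$$u(s)\ge\int_{t<s}e^{-(s-t)}e^{-t}\,dV(t)\ge\int F(s-t)e^{-t}\,dV(t)=(\varphi*u)(s). \tag{16}$$
The last equality is integration by parts. The boundary terms vanish because of the Gaussian factor.

We next write $\varphi$ as a convolution with $K$. For complex $\omega$,
$$\hat\varphi(\omega)=(1+i\omega)\,\frac{\Omega}{2\sqrt\pi}\int_{-\Omega}^\Omega\hat M(\zeta)\,e^{-\Omega^2(\omega-\zeta)^2/4}\,d\zeta .$$
In the strip $|\operatorname{Im}\omega|\le1/\Omega$, the Gaussian has modulus $O(e^{-\Omega^2(\operatorname{Re}\omega-\zeta)^2/4})$. In the same strip, Stirling's formula gives $|1/\hat K(\omega)|=O(e^{\pi|\operatorname{Re}\omega|/2})$. The function $\hat\varphi/\hat K$ is entire and decays rapidly in the strip. Its $L^1$ norm on each horizontal line there is $O(\Omega^2e^{\pi\Omega/2})$.

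Let $\Theta$ be its inverse Fourier transform. Then $\Theta$ is real, $\Theta*K=\varphi$, and $\int\Theta=b$. Moving the line of integration to the edges of the strip gives
$$|\Theta(x)|=O\big(\Omega^2e^{\pi\Omega/2}e^{-|x|/\Omega}\big).$$
Because $u(s)\le e^{1+\theta|s|}$ and $\theta<1/\Omega$, Fubini's theorem gives $\varphi*u=\Theta*\bar u$. By (16),
$$u(s)\ge b\,\bar u(z)+\int\Theta(s-z-t)\big(\bar u(z+t)-\bar u(z)\big)\,dt .$$
So (15) holds with
$$d(z)=C'\,\Omega^2e^{\pi\Omega/2}\int e^{-|t|/\Omega}\,|\bar u(z+t)-\bar u(z)|\,dt$$
for a suitable constant $C'$. By (13), $\langle d\rangle=O(\Omega^4e^{\pi\Omega/2}\alpha)=O(\alpha^\eta\ell^4)$. ∎

The third step bounds the contribution near the cutoff $X=\beta Y$.

**Lemma C.4.** *Suppose (15) holds with $b\in[\frac12,1]$ and $d\geq0$. For $z\in\mathbb R$ and $a\ge0$, let*
$$\tau=\max\big(z-1,\ \sup\{s:V(s)\le ae^z\}\big)\in[z-1,\infty].$$
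*Then the oriented integral of $u$ from $z$ to $\tau$ satisfies*
$$\int_z^\tau u(s)\,ds\le a-b\,\bar u(z)+2(C+1)\,d(z).$$

*Proof.* Let $\mu=\inf_{|s-z|\le R}u(s)$, so that $\mu\ge b\bar u(z)-d(z)$. If $\tau=z-1$, the integral is at most $-\mu$, which suffices. Otherwise $u(s)\le ae^{z-s}$ for $s<\tau$, and $u(s)\ge ae^{z-s}$ for $s>\tau$.

Suppose $z-1<\tau\le z+R$. In either orientation,
$$\int_z^\tau u\le\int_z^\tau ae^{z-s}ds=a-ae^{z-\tau}.$$
Letting $s$ increase to $\tau$ shows that $ae^{z-\tau}\ge\mu$. The integral is thus at most $a-\mu$, which again suffices.

Finally suppose $\tau>z+R$. Then $a\ge e^Ru(z+R)\ge4(C+1)\mu$. Split the integral at $z+1$ and use (14):
$$\int_z^\tau u\le C\bar u(z)+\frac ae\le C\bar u(z)+a-2(C+1)\mu\le a-\bar u(z)+2(C+1)d(z).$$
The last inequality uses $b\ge\frac12$. Since $b\le1$, the lemma follows. ∎

**Completing the proof.** Given $\sigma$ and $B$, apply Lemma C.4 with $z=\sigma+S+L$ and $a=u(\sigma+S)$. Then $\beta Y=ae^z$, so $X\le\beta Y$ implies $\sigma+S_X\le\tau$. By (8),
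$$\frac{e^{-\sigma}}\alpha\,\mathbb E[X\mathbf 1\{X\le\beta Y\}]\le\int u(\sigma+t)w(t)\,dt+\mathbb E\int_z^\tau u(s)\psi(s-\sigma)\,ds .$$
For $s\ge z-1$ we have $0\le1-\psi(s-\sigma)\le eB/\beta$. So by (14), in either orientation,
$$\int_z^\tau u(s)\psi(s-\sigma)\,ds\le\int_z^\tau u(s)\,ds+\frac{eCB}\beta\,\bar u(z).$$

Inequality (6) says that
$$\mathbb E[Y]\le\mathbb E[X\mathbf 1\{X\le\beta Y\}]+\mathbb E[Y\mathbf 1\{X>\beta Y\}].$$
The last term is at most $\mathbb E[\min(X,\beta Y)]/\beta$, which (11) controls. Combining these bounds with Lemma C.4 gives
$$b\,\mathbb E[\bar u(z)]\le P(\sigma)-N(\sigma)+2(C+1)\,\mathbb E[d(z)]+\frac{eC\,\mathbb E[B\bar u(z)]+P(\sigma)}\beta .$$

Now average over $\sigma$. Since $(\theta+\varepsilon)L=O(\alpha)$, (7) shows that the left side has average $b+O(\alpha)$, and that the term containing $d$ has average $O(\langle d\rangle)$. The final fraction has average $O(1/(\alpha\beta))=O(\alpha)$. By (12),
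$$L\ge L_k-(1-b)-O\big(\langle d\rangle+\alpha\ell^2\big). \tag{17}$$
With $b$ and $d$ from Lemma C.3, this yields
$$\ln\beta^{\rm all}\ge L_k-\frac{\pi^2}{2(1-\eta)\ell}-O(\ell^{-2}).$$
Since $\eta$ was arbitrary, this and (10) prove the statement about $\beta^{\rm all}$.

If $Z$ is a power law, Fact 2.1 allows us to take $q(t)=t^{-\rho}$ in (6). Then $u(s)=e^{-\theta s}$, and (15) holds with $d=0$ and $b=1-O(\theta)=1-O(\alpha^2)$. Inequality (17) gives $\ln\beta^{\rm pow}\ge L_k-O(\alpha\ell^2)$. Together with Section C.2, this completes the proof of Theorem 2.6. ∎

## D Proofs for Section 3

*Proof of Theorem 3.1.* Part 1 is Theorem 2.2 with $\rho(Z)=0$.

For part 2, the variable $(1-Z)^r$ is uniform on $[0,1]$. The moments of uniform order statistics give
$$\mathbb E[1-X_n]\sim\Gamma(1+1/r)\,(\alpha n)^{-1/r},\qquad\mathbb E[1-Y_n]\sim\frac{\Gamma(k+1/r)}{\Gamma(k)}\,n^{-1/r}.$$
So $n^{1/r}\,\mathbb E[X_n-Y_n]$ has a positive limit whenever
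$$\alpha>\prod_{j=1}^{k-1}\Big(1+\frac1{rj}\Big)^{-r}.$$
The product tends to $\alpha_k$ as $r\to\infty$. Finally, $\Delta_n$ differs from $\mathbb E[X_n-Y_n]$ by at most $\Pr[Y_n\le1/\beta]$, which is exponentially small in $n$.

For part 3, fix $\alpha'\in(\alpha,1)$ and use the notation of (4). Choose $x_0$ with $\kappa(x_0)<0$, so that $\kappa\le0$ on $[x_0,\infty]$. For $j\ge1$ let
$$r_j=\frac1{(j+2)!},\qquad I_j=[1-r_j/2,\ 1-r_{j+1}].$$
Let $\Pr[Z>z]$ equal $1$ at $z=0$ and equal $r_{j+1}^2$ on $I_j$. Interpolate smoothly and monotonically, with slope $O(r_{j+1})$ between $I_j$ and $I_{j+1}$. The resulting density is continuous on $[0,1]$, with value $0$ at $1$, and its support reaches $1$.

Choose $\lambda_j$ so that $\lambda_jt(z)=x_0$ on $I_j$. Then $\lambda_j\to\infty$. The integrand in (4) is nonpositive to the left of $I_j$, is at most $1$ between $I_j$ and $1$, and vanishes beyond $1$. Hence
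$$D(\lambda_j)\le\kappa(x_0)\,(r_j/2-r_{j+1})+r_{j+1}.$$
This is negative for large $j$, because $r_{j+1}/r_j\to0$. By (4), $\Delta_n<0$ at $n=\lceil\lambda_j\rceil+k$ for all large $j$. ∎
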